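# Bending the Volumetric Path in Every Dimension, and the Number of Inequalities It Takes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nematollahi and Terlaky proved that redundant inequalities can confine the volumetric path of the Klee-Minty square to a δ-neighborhood of the simplex path, and they conjectured the same for the n-cube. We prove their conjecture. Let τ be the squashing factor, and assume δ ≤ 1/4 and τ + δ < 1/2. If the redundant inequalities are repeated lower bounds on the coordinates, as in their construction, then $\Theta((2/\tau)^{3n}\delta^{-3})$ inequalities are necessary and sufficient for each fixed τ. A different construction needs only $O((2/\tau)^{2n-2}n^{-2}\delta^{-3})$ inequalities. When $\delta\le\tau^{n-1}$ or $\tau\ge\frac12(1-\frac1n)$, this is optimal up to an absolute constant among all descriptions of the cube by linear inequalities.

## Introduction

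The cubes of Klee and Minty [7] force the simplex method through $2^n$ vertices in dimension n. Path-following interior point methods avoid the vertices by tracking a curve defined by a barrier function. For the logarithmic barrier and for Vaidya's volumetric barrier [11], this curve depends on the inequalities that describe the feasible region, including the redundant ones.

For the logarithmic barrier, Deza, Nematollahi, Peyghami and Terlaky [4] used redundancy to make the central path run along the simplex path of the Klee-Minty cube. The number of inequalities was reduced in [5, 9]. Later, Allamigeon, Benchimol, Gaubert and Joswig [1] obtained exponentially winding central paths from few inequalities, and Allamigeon, Gaubert and Vandame [2] did so for every self-concordant barrier. These last two results use other polytopes, whose coefficients have exponential bit length. They do not say what redundancy can do on the Klee-Minty cube.

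The volumetric barrier resists redundancy, since all copies of an inequality together have weight at most one in its gradient. Nematollahi and Terlaky [10, Theorem 3.1] nevertheless bent the volumetric path for n = 2, using $O(\tau^{-3}\delta^{-3})$ inequalities. They conjectured the general case on numerical evidence in dimensions two and three. Other properties of this path are studied in [3, 8], but we know of no proof of the conjecture for any n ≥ 3.

We prove the conjecture with the type of inequalities used in [10], and we determine how many are needed. We then give an exponentially smaller construction and a lower bound for arbitrary redundant inequalities. For example, take $\tau=\frac{n}{2(n+1)}$ and $\delta=\frac1{4(n+1)}$. The least number of inequalities is then $\Theta(n^3\,64^n)$ for the type used in [10], and $\Theta(n\,16^n)$ without restriction.

Two earlier ideas enter the constructions. Passing estimates from one coordinate to the next through the optimality conditions is the method of [4, 5, 9]. Gärtner, Helbling, Ota and Takahashi [6] showed that a linear function with geometrically decaying coefficients, combined with multiples of $x_n$, exposes every vertex of the Klee-Minty cube. Our redundant inequalities imitate such a function.

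## 1 Klee-Minty Descriptions and the Volumetric Barrier

Throughout the paper,
$$n\ge2,\qquad \tau>0,\qquad 0<\delta\le\tfrac14,\qquad \tau+\delta<\tfrac12. \tag{1}$$
With $x_0=0$, the Klee-Minty cube $K\subseteq[0,1]^n$ is defined by
$$s_k=x_k-\tau x_{k-1}\ge0,\qquad \bar s_k=1-x_k-\tau x_{k-1}\ge0,\qquad k=1,\dots,n.$$
We call these the two *facets of level k*. The objective is to minimize $x_n$, and $e_k$ denotes the k-th unit vector.

A *description* of K is a list of N affine inequalities $\ell_i(x)\ge0$, with gradients $a_i\neq0$. It consists of the 2n facets and any further inequalities valid on K, which we call *redundant*. Repetitions are allowed and are counted in N. In a *coordinate description*, the redundant inequalities are
$$d_k+x_k\ge0,\quad\text{repeated $h_k$ times},\qquad k=1,\dots,n,$$
with reals $d_k\ge0$ and integers $h_k\ge0$. This includes the constructions of [10].

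On the interior of K put
$$H(x)=\sum_i\frac{a_ia_i^T}{\ell_i(x)^2},\qquad V(x)=\frac12\ln\det H(x),\qquad q(a)=a^TH(x)^{-1}a.$$
The *leverage* of inequality i is $\sigma_i=q(a_i)/\ell_i^2$, and its *multiplier* is $\pi_i=q(a_i)/\ell_i^3$. We use the following facts from [11, 3]. The function V is strictly convex, it tends to infinity at the boundary of K, and
$$\nabla V=-\sum_i\pi_ia_i,\qquad \nabla^2V\succeq\sum_i\sigma_i\frac{a_ia_i^T}{\ell_i^2}. \tag{2}$$

For $t\ge0$, let $x(t)$ minimize $tx_n+V(x)$. The continuous curve $x(t)$ is the *volumetric path*, and $x(0)$ is the *volumetric center*. The objective value $x_n(t)$ is nonincreasing in t.

Let $\lambda_k,\bar\lambda_k$ be the multipliers of the facets of level k. Put
$$\Lambda_k=\lambda_k+\bar\lambda_k,\qquad q_k=q(\nabla s_k),\qquad \bar q_k=q(\nabla\bar s_k).$$
Let $f=\sum\pi_ia_i$, summed over the redundant inequalities. With the convention $\Lambda_{n+1}=t/\tau$, the optimality conditions at $x(t)$ read
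$$\bar\lambda_k-\lambda_k=f_k-\tau\Lambda_{k+1},\qquad k=1,\dots,n. \tag{3}$$

## 2 Effects of Redundancy on the Barrier

We collect four properties that limit what redundant inequalities can do.

**1. Leverage is bounded.** The leverages sum to n. All copies of one inequality have total leverage at most 1, because their contribution to H is $\preceq H$. The Cauchy-Schwarz inequality gives, for every $v\ne0$,
$$q(a)\ge\frac{(a^Tv)^2}{v^THv}. \tag{4}$$

**2. The objective decreases at a rate independent of N.** Since $0\in K$, at $x=x(t)$ we have
$$t\,x_n=\sum_i\pi_ia_i^Tx=\sum_i\sigma_i\Big(1-\frac{\ell_i(0)}{\ell_i(x)}\Big)\le n. \tag{5}$$

**3. In a coordinate description, $f_k$ is close to $1/(d_k+x_k)$ when the facet multipliers are small.** Let $\rho_k$ be the total leverage of the $h_k$ copies of $d_k+x_k\ge0$. By (4) with $v=e_k$, the inequalities involving $x_k$ have total leverage at least 1. A facet has slack at most 1, so its leverage is at most its multiplier. Hence, on the path,
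$$f_k=\frac{\rho_k}{d_k+x_k},\qquad 1-\Lambda_k-\Lambda_{k+1}\le\rho_k\le1. \tag{6}$$

**4. Moving along the path has a cost.** Define the *energy* of a parameter interval by
$$E([t,t'])=(t'-t)\,\big(x_n(t)-x_n(t')\big).$$
It is monotone under inclusion. If an interval I is divided into J subintervals, then the square roots of their energies sum to at most $\sqrt{E(I)}$, by Cauchy-Schwarz. So one of them has energy at most $E(I)/J^2$.

**Lemma 2.1.** *Let x and y be points of the path with parameters in an interval I, and let $r_i=\ell_i(y)/\ell_i(x)-1$. Then*
$$3E(I)\ \ge\ \sum_i\sigma_i(x)\frac{r_i^2}{1+r_i}\ =\ \sum_i\pi_i(x)\frac{(\ell_i(y)-\ell_i(x))^2}{\ell_i(y)}.$$

*Proof.* Let $v=y-x$ and $x^\theta=x+\theta v$ for $0\le\theta<1$. Since $\ell_i(x^\theta)\ge(1-\theta)\ell_i(x)$ for all i, we have $H(x^\theta)^{-1}\succeq(1-\theta)^2H(x)^{-1}$. Using $\nabla V(x(t))=-te_n$ and (2), we obtain
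$$E(I)\ge(\nabla V(y)-\nabla V(x))^Tv\ge\sum_i a_i^TH(x)^{-1}a_i\,(a_i^Tv)^2\int_0^1\frac{(1-\theta)^2\,d\theta}{\ell_i(x^\theta)^4}.$$
The substitution $u=\theta/(1-\theta)$ shows that the integral equals $1/(3\ell_i(x)^3\ell_i(y))$. ∎

## 3 Goal and Results

By (1), $s_k+\bar s_k\ge1-2\tau>2\delta$. So at each point of K, coordinate k is in exactly one of three states. It is *low* if $s_k<\delta$, *high* if $\bar s_k<\delta$, and *middle* otherwise. Let $U_k$ be the set of points where coordinate k is high and coordinates $1,\dots,k-1$ are low.

We call a description *δ-bending* if it has the following two properties.

- **(B1)** The volumetric center lies in $U_n$.
- **(B2)** For $k=1,\dots,n-1$, every point of the volumetric path at which coordinate $k+1$ is middle lies in $U_k$.

These are the conditions of [10]. They say that the path starts near the vertex with the largest objective value and stays in the δ-neighborhood of the simplex path. Both conditions become weaker as δ grows. So for existence, (1) requires only $0<\tau<1/2$.

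Put
$$\Gamma=(2/\tau)^{n-1}.$$

**Theorem 3.1.** *Assume (1).*

*(i) There is a δ-bending coordinate description, with positive integers $d_k$ and $h_k$, such that $N\le10^7\,\Gamma^3/\delta^3$.*

*(ii) Every δ-bending coordinate description has $N\ge\frac13(\tau/2)^{39}\,\Gamma^3/\delta^3$.*

Part (i) proves the conjecture of [10]. For n = 2 it has the same order in τ and δ as their theorem, with a larger constant.

**Theorem 3.2.** *Assume (1).*

*(i) There is a δ-bending description with $N\le C\,\Gamma^2/(n^2\delta^3)$, where C is an absolute constant.*

*(ii) Every δ-bending description has*
$$N\ge10^{-6}\,\frac{4^n}{n^2\kappa^2\delta^3},\qquad\text{where }\ \kappa=\min\{2^{1-n},\ \tau^{n-1}+2\delta\}.$$

**Corollary 3.3.** *Assume (1), and suppose that $\delta\le\tau^{n-1}$ or $\tau\ge\frac12(1-\frac1n)$. Then the least size of a δ-bending description is $\Theta(\Gamma^2/(n^2\delta^3))$, with absolute constants.*

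*Proof.* In both cases $\kappa\le3\tau^{n-1}$. In the second case this follows from $(1-1/n)^{n-1}>1/3$. ∎

For $\tau=\frac n{2(n+1)}$ we have $\Gamma=\Theta(4^n)$, which gives the two orders quoted in the Introduction.

## 4 The Constructions

Both constructions make f nearly proportional to one fixed vector γ. Define
$$w_k=(\tau/2)^{n-k},\qquad c_k=2-2^{-k}+2^{k+1-n},\qquad \varepsilon_k=2^{-k}+2^{k-n},\qquad \gamma_k=w_kc_k.$$
Then $w_1=1/\Gamma$, $\tau w_{k+1}=2w_k$ and $c_k-c_{k-1}=\varepsilon_k$. Also $1<c_k<4$ for $0\le k\le n$, and $c_k>3/2$ for $k\ge1$.

**Lemma 4.1.** *Let $x=x(t)$, $\beta>0$ and $b_j=\beta w_j2^{-j-2}$. Suppose that at x*
$$q_j,\ \bar q_j\le b_j\delta^3\quad(j\le n),\qquad f_j\le\beta w_j(c_j+\varepsilon_j)\quad(j<n). \tag{7}$$

*(a) If $\Lambda_k\ge\beta w_kc_{k-1}$, then coordinate k is not middle and coordinates $1,\dots,k-1$ are low.*

*(b) Suppose that $k<n$ and coordinate $k+1$ is middle, or that $k=n$ and $t=0$. If $f_k\ge\beta w_k(c_k-\varepsilon_k/2)$, then $x\in U_k$.*

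*Proof.* By (7), a facet of level j with slack at least δ has multiplier at most $b_j$.

(a) Since $\Lambda_k>2b_k$, coordinate k is not middle. If $\Lambda_{j+1}\ge\beta w_{j+1}c_j$, then (3) gives
$$\lambda_j\ge\tau\Lambda_{j+1}-f_j\ge\beta w_j(2c_j-c_j-\varepsilon_j)=\beta w_jc_{j-1}>b_j.$$
So coordinate j is low, and the argument continues downward from $j=k-1$ to $j=1$.

(b) Since $\tau b_{k+1}=b_k$, in both cases we have $\tau\Lambda_{k+1}\le2b_k\le\beta w_k\varepsilon_k/2$. By (3), $\bar\lambda_k\ge\beta w_kc_{k-1}>b_k$. So coordinate k is high, and (a) applies. ∎

We also note that at least one facet of each level has slack at least δ. Under the first bound in (7), equation (3) therefore gives
$$\Lambda_k\le|f_k-\tau\Lambda_{k+1}|+2b_k. \tag{8}$$

### Proof of Theorem 3.1(i)

Take $\beta=1/96$, and let
$$d_k=\Big\lceil\frac1{\beta\gamma_k}\Big\rceil,\qquad h_k=\Big\lceil\frac{2(d_k+1)^2}{b_k\delta^3}\Big\rceil.$$
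Then $H\succeq\operatorname{diag}(2/(b_k\delta^3))$. Hence $q_k,\bar q_k\le\frac12(1+\tau^3)b_k\delta^3$. By (6), $0\le f_k\le1/d_k\le\beta\gamma_k$. So (7) holds along the whole path.

Suppose that coordinate $k+1$ is middle, or that $k=n$ and $t=0$. Put $g=\beta\gamma_k$. Both $f_k$ and $\tau\Lambda_{k+1}$ lie in $[0,g]$, so (8) gives $\Lambda_k\le g+2b_k$. Moreover $\Lambda_{k+1}\le\beta2^{-k-2}$. By (6), $\rho_k\ge1-g-\beta2^{-k}$.

Since $d_k+x_k\le1/g+2$ and $g\le4\beta2^{k-n}$, we get
$$f_k\ge g(\rho_k-2g)\ge g(1-12\beta\varepsilon_k)\ge\beta w_k(c_k-\varepsilon_k/2).$$
Lemma 4.1(b) now gives (B1) and (B2).

Finally, $d_k+1\le66/w_k$, so $h_k\le3.4\cdot10^6\cdot2^k/(w_k\delta)^3$. Since $w_k\ge4^{k-1}/\Gamma$, summation gives $N\le10^7\,\Gamma^3/\delta^3$. ∎

### Proof of Theorem 3.2(i)

In the first construction, the k-th bound has to be far away for $f_k$ to be small, and a distant bound needs many copies. We now use pairs of nearby inequalities, tilted slightly in opposite directions so that the tilts almost cancel in f.

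Let α be a sufficiently small absolute constant. Below, C and the constants in $O(\cdot)$ are absolute and do not depend on α. Put
$$z=1+\gamma^Tx,\qquad \eta=\sqrt{\alpha n/\Gamma},\qquad h_k=\lceil\tau^{k-1}\eta^{-4}\delta^{-3}\rceil,\qquad M=\sum_{k<n}h_k.$$
On K we have $1\le z<7$, and we may assume $\eta\le1/2$. The redundant inequalities are
$$z+\eta x_k\ge0,\qquad z-\eta x_k\ge0,\qquad\text{each repeated $h_k$ times},\quad k=1,\dots,n-1.$$
Since $\Gamma^2\ge16^{n-1}\ge n^3$,
$$N\le4n+4\eta^{-4}\delta^{-3}\le\frac{8\,\Gamma^2}{\alpha^2n^2\delta^3}.$$

Fix a point $x=x(t)$. Let $\nu_k^\pm$ be the total multiplier of the copies of $z\pm\eta x_k\ge0$, and put $R=\sum_{k<n}(\nu_k^++\nu_k^-)$. These inequalities have slack at least 1/2. By property 1 of Section 2, $\nu_k^\pm\le2$ and $R\le2n$. Moreover,
$$f_k=R\gamma_k+\eta(\nu_k^+-\nu_k^-)\quad(k<n),\qquad f_n=R\gamma_n. \tag{9}$$

*Step 1: the facet terms.* Let $H_0$ be the contribution of the facets to H, and define
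$$G=\frac2{z^2}\Big(M\gamma\gamma^T+\eta^2\sum_{k<n}h_ke_ke_k^T\Big),\qquad \hat H=H_0+G,\qquad \|v\|^2=v^T\hat H^{-1}v.$$
Since $(1-\eta)z\le z\pm\eta x_k\le(1+\eta)z$, we have
$$(1-\eta)^2\|v\|^2\le q(v)\le(1+\eta)^2\|v\|^2. \tag{10}$$

The basis $\gamma,e_1,\dots,e_{n-1}$ is orthogonal for $G^{-1}$, and
$$\gamma^TG^{-1}\gamma=\frac{z^2}{2M},\qquad e_k^TG^{-1}e_k=\frac{z^2}{2\eta^2h_k}\quad(k<n).$$
As $\hat H\succeq G$, this gives $\|e_k\|^2\le C\eta^2\delta^3\tau^{1-k}$ for $k<n$. The same bound holds for $k=n$, because $e_n=(\gamma-\sum_{k<n}\gamma_ke_k)/\gamma_n$, $\gamma_n>1$ and $\sum\gamma_k^2\le C$. Now $\eta^2\tau^{1-k}=\alpha n\,w_k2^{1-k}$, so
$$q_k,\ \bar q_k\le C\alpha n\,w_k2^{-k}\delta^3\qquad(k\le n). \tag{11}$$

*Step 2: the tilts cancel.* Let $k<n$. By (10), $\nu_k^\pm=(1+O(\eta))\,h_k\|\gamma\pm\eta e_k\|^2/z^3$. Since $\nu_k^\pm\le2$,
$$\nu_k^+-\nu_k^-=\frac{4h_k\eta}{z^3}\,e_k^T\hat H^{-1}\gamma+O(\eta). \tag{12}$$
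Only the facets of level n involve $x_n$, so
$$\hat He_n=\frac{2M\gamma_n}{z^2}\,\gamma+\frac{\nabla s_n}{s_n^2}-\frac{\nabla\bar s_n}{\bar s_n^2}.$$
Multiply by $e_k^T\hat H^{-1}$, which makes the left side zero. By (10), $\|\nabla s_n\|^2\le C\lambda_ns_n^3$ and $\|\nabla\bar s_n\|^2\le C\bar\lambda_n\bar s_n^3$. With $s=\min\{s_n,\bar s_n\}$, Cauchy-Schwarz gives
$$|e_k^T\hat H^{-1}\gamma|\le\frac CM\,\|e_k\|\,\sqrt{\Lambda_n/s}.$$
Since $h_k\eta\|e_k\|\le C\sqrt{h_k}\le C\sqrt M$, equation (12) yields
$$|\nu_k^+-\nu_k^-|\le C\eta+C\sqrt{\Lambda_n/(Ms)}.$$

To bound $1/s$, apply (4) with $v=e_n$ to the facet of level n with slack s. As $H_{nn}\le CM+2/s^2$, we get $\Lambda_n\ge1/(CMs^3+2s)$. Thus $1/s\le C((M\Lambda_n)^{1/3}+\Lambda_n)$, and
$$\sqrt{\Lambda_n/(Ms)}\le CM^{-1/3}\max\{1,\Lambda_n\}\le C\eta^{4/3}\max\{1,\Lambda_n\}.$$

We have $\eta^2=\alpha nw_1$, $\ n\eta^{1/3}\le n(n4^{1-n})^{1/6}\le C$, and $w_1\le2w_k2^{-k}\le2w_k\varepsilon_k$. So (9) gives
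$$|f_k-R\gamma_k|\le C\alpha\,w_k\varepsilon_k\max\{n,\Lambda_n\}\qquad(k\le n). \tag{13}$$

*Step 3: the case $\Lambda_n>9n$.* Take $\beta=\Lambda_n/4$, so that $\beta>2n\ge R$. For small α, (11) and (13) imply (7). Lemma 4.1(a) with $k=n$ shows that no coordinate is middle, so (B2) holds at x.

This case does not occur at $t=0$. There, (8) and (9) would give $\Lambda_n\le8n+\Lambda_n/32<\Lambda_n$.

*Step 4: the case $\Lambda_n\le9n$.* By (13), $|f_k|\le Cn$. By (11), the smaller multiplier at each level is at most $Cn$. So (3) gives $\Lambda_k\le\tau\Lambda_{k+1}+Cn$ for $k<n$, and hence $\Lambda_k\le Cn$ for all $k\le n$.

The leverage of an inequality equals $\pi_i^{2/3}q(a_i)^{1/3}$. By (11) and $w_k2^{-k}\le2^{-n}$, each facet has leverage at most
$$(Cn)^{2/3}(C\alpha n2^{-n})^{1/3}\le C\alpha^{1/3}.$$
For small α, the facets therefore have total leverage at most $n/2$. The redundant inequalities carry the rest, and their slacks are below 8. Hence $R\ge n/16$.

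Take $\beta=R$. For small α, (11) and (13) imply (7), and also $f_k\ge\beta w_k(c_k-\varepsilon_k/2)$ for all k. Lemma 4.1(b) gives (B2) at x, and (B1) if $t=0$. ∎

## 5 The Lower Bounds

Fix a δ-bending description. Let $L_m$ be the set of points where coordinates $1,\dots,m$ are low. An *m-sweep* is a closed parameter interval such that the path is in $U_m$ at one endpoint and in $L_m$ at the other.

Let $m\ge2$. Both ends of an m-sweep lie in $L_{m-1}$. By continuity, the sweep contains a parameter where $s_m=\delta$. Coordinate m is middle there, so the point lies in $U_{m-1}$ by (B2). Thus **every m-sweep splits into two (m−1)-sweeps**.

By (1), a low coordinate is below 1/2 and a high coordinate is above 1/2. A coordinate equal to 1/2 is therefore middle. By (B1) and (5), there is a parameter $t_1\le2n$ with $x_n(t_1)=1/2$. By (B1) and (B2), the interval $[0,t_1]$ is an $(n-1)$-sweep, and its energy is at most n.

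### Proof of Theorem 3.2(ii)

Split $[0,t_1]$ into $2^{n-2}$ 1-sweeps. Each contains a subinterval on which $x_1$ stays in $[\delta,1-\delta]$ and passes from one end of this range to the other.

On such a subinterval, (B2) prevents any coordinate $k\ge2$ from being middle. So each of these coordinates stays low throughout or stays high throughout. The changes across the subinterval therefore satisfy $|\Delta x_k|\le\tau|\Delta x_{k-1}|+\delta$, and hence $|\Delta x_n|\le\tau^{n-1}+2\delta$.

One of the 1-sweeps has length at most $4n2^{1-n}$, and one has energy at most $n4^{2-n}$. So one of the subintervals, say I, satisfies
$$3E(I)\le\epsilon:=12\,n\,2^{1-n}\kappa\le6.$$
Let x and y be the points at the ends of I, with $x_1=\delta$ and $y_1=1-\delta$. With $r_i$ as in Lemma 2.1, put
$$S=\sum_ir_i^2,\qquad T=\sum_i\frac{r_i^4}{1+|r_i|}.$$
Inequality (4) with $v=y-x$ gives $\sigma_i(x)\ge r_i^2/S$. Lemma 2.1 then gives $T\le\epsilon S$.

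If $r_i^2\ge30\epsilon$, then
$$\frac{r_i^2}{1+|r_i|}\ge\frac{30\epsilon}{1+\sqrt{180}}\ge2\epsilon.$$
Separating these terms from the others gives $S\le30\epsilon N+T/(2\epsilon)$. It follows that $T\le60\epsilon^2N$.

The facet $x_1\ge0$ has $r_i=(1-2\delta)/\delta$, so it alone contributes at least $1/(16\delta^3)$ to T. Therefore
$$N\ge\frac1{960\,\epsilon^2\delta^3}=\frac{4^n}{552960\,n^2\kappa^2\delta^3}.\qquad∎$$

### Proof of Theorem 3.1(ii)

Assume that the description is a coordinate description. The path has a point in $U_1$, and there $x_1>1-\delta\ge3/4\ge3\delta$. By (3), $f_1\ge\bar\lambda_1-\lambda_1$. Dividing by $q(e_1)$ gives
$$\frac{h_1}{(d_1+x_1)^3}\ge\frac1{\bar s_1^3}-\frac1{s_1^3}\ge\frac{26}{27\,\delta^3}.$$
Hence $N\ge h_1\ge(d_1+1)^3/(3\delta^3)$. It remains to prove
$$d_1+1\ge(2/\tau)^{n-14}. \tag{14}$$
This is trivial for $n\le14$, so let $n\ge15$.

*Step 1: points with small multipliers.* Choose $t_2<t_1$ with $x_{n-1}(t_2)=1/2$. Then $[0,t_2]$ is an $(n-2)$-sweep. At $t_2$ we have $x_n\ge1/2$ and $s_n\ge1/4$. So (3) and (6) give
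$$t_2\le\lambda_n+f_n\le1/s_n+1/x_n\le6,$$
and $E([0,t_2])\le3$.

Fix k with $1\le k\le n-13$, and put $\omega=\omega_k=4^{k+10-n}\le1/64$. Splitting $[0,t_2]$ gives a $(k+2)$-sweep I with $E(I)\le3\cdot4^{k+4-n}$. Choose a point x of the path on I with $s_{k+1}=\delta$. Then $x\in U_k$.

If $j=1$ or coordinate $j-1$ is low, then $s_j+\bar s_j>1-\tau>1/2+\delta$. In that case, if one slack of level j is below δ, the other exceeds 1/2.

For each $j\le k+2$, the interval I contains a j-sweep. So on I, each slack of level j takes a value below 1/4 and a value above 1/2. One of these differs from its value at x by at least 1/8. By Lemma 2.1, the corresponding multiplier at x is at most $192E(I)$. Consequently, at x,
$$\Lambda_j+\Lambda_{j+1}\le768E(I)\le\omega\qquad(j\le k+1).$$

*Step 2: comparison with quantities that do not depend on x.* Let $j\le k+1$. By (6), $\rho_j\ge1-\omega$, and in particular $h_j>0$. By (3), $f_j\le\omega$. Hence $d_j+x_j\ge(1-\omega)/\omega$, which implies $d_j+x_j\ge(1-\omega)(d_j+1)$. With $g_j=1/(d_j+1)$, we obtain
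$$(1-\omega)g_j\le f_j\le\frac{g_j}{1-\omega},\qquad g_j\le\frac1{63}. \tag{15}$$

For $2\le j\le k+1$ put
$$u_j=\frac{(d_j+1)^2}{h_j}+\tau^2\,\frac{(d_{j-1}+1)^2}{h_{j-1}}.$$
Let $D=\operatorname{diag}(h_j/(d_j+x_j)^2)$ and $P=D^{1/2}H^{-1}D^{1/2}$. Since $D\preceq H$, all eigenvalues of P lie in $[0,1]$. This gives $q_j,\bar q_j\le u_j$.

The diagonal entries of P are the numbers $\rho_j$. The principal submatrix of P on $\{k,k+1\}$ thus has trace at least $2-2\omega$ and eigenvalues at most 1. Its smaller eigenvalue is therefore at least $1-2\omega$, and
$$q_{k+1}\ge(1-2\omega)(1-\omega)^2u_{k+1}\ge u_{k+1}/2.$$

For $j\le k$, let $m_j$ be the multiplier of the facet of level j whose slack at x exceeds 1/2. Using $s_{k+1}=\delta\le1/4$, we conclude that
$$\Lambda_{k+1}\ge32u_{k+1},\qquad m_j\le8u_j\quad(2\le j\le k). \tag{16}$$

*Step 3: a doubling inequality.* Put $y_j=\Lambda_j-2m_j$. Since $x\in U_k$, equation (3) becomes
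$$y_k=f_k-\tau\Lambda_{k+1},\qquad \tau y_{j+1}-y_j=f_j-2\tau m_{j+1}\quad(j<k).$$
Also $y_1\ge0$, because $q_1=\bar q_1$. Multiplying by $\tau^j$ and summing gives
$$\tau^k(f_k-\tau\Lambda_{k+1})\ge\sum_{j<k}\tau^j(f_j-2\tau m_{j+1}).$$
Set $A_j=\tau^jg_j$ and $B_j=16\tau^{j+1}u_{j+1}$. By (15) and (16),
$$\frac{A_k}{1-\omega_k}-2B_k\ \ge\ \sum_{j<k}\big((1-\omega_k)A_j-B_j\big). \tag{17}$$
This inequality no longer involves x, and it holds for every $k\le n-13$.

By induction, $B_k\le\frac23A_k$. Indeed, if this holds for all smaller indices, then the right side of (17) is nonnegative, and the bound for k follows. So $Z_j=A_j-B_j\ge A_j/3$.

The left side of (17) is at most $Z_k/(1-\omega_k)$, and the right side is at least $(1-3\omega_k)\sum_{j<k}Z_j$. Thus
$$Z_k\ge(1-4\omega_k)(Z_1+\dots+Z_{k-1}).$$
Now take $k=n-13\ge2$. Since $\sum_{j\le k}4\omega_j\le1/12$, iterating gives
$$\frac{\tau^k}{63}\ \ge\ Z_k\ \ge\ \frac{11}{12}\,2^{k-2}Z_1\ \ge\ \frac{11}{144}\,\frac{2^k\tau}{d_1+1}.$$
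Hence $d_1+1\ge(2/\tau)^{k-1}$, which is (14). ∎

**Further questions.** For coordinate descriptions, Theorem 3.1 determines the order of the least size for each fixed τ, uniformly in n and δ satisfying (1). For arbitrary descriptions we have determined it only in the two ranges of Corollary 3.3. If τ and δ are both fixed and n grows, Theorem 3.2 places the least size between $\Omega(16^n/n^2)$ and $O((2/\tau)^{2n}/n^2)$. We have not closed this gap.
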